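\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Directional Corrections Suffice for Any Convex Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A directional correction tells a robot one direction in which its motion can be improved. The existing cutting-plane guarantees for this feedback require the human's cost to be a weighted sum of features known to the robot. This paper removes that requirement. The cost is an arbitrary unknown smooth convex function of $d$ inputs. The human may answer with any feasible direction along which it decreases at rate at least $\epsilon$, even one chosen adversarially and almost orthogonal to the gradient. We give a deterministic method under which the human runs out of such corrections after $O_d(\log^{(d+1)^4}(1/\epsilon))$ rounds. A motion that admits no such correction is $\epsilon$-optimal. The same bound holds, without smoothness, when the human returns any motion that is better by $\epsilon$. In optimization terms, a convex function in fixed dimension can be minimized with polylogarithmically many calls to a bare improvement oracle. One answer may exclude little more than a ray, so the method cannot rest on a cut per answer. It starts from Radon's theorem and lowers the number of points in that theorem one at a time, using a lemma on predicting a point in the convex hull of the future of an arbitrary sequence. The exponent of the logarithm cannot be smaller than $d$.
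\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} person who cannot write down a cost function, or demonstrate an optimal motion, can often still say which way a robot should change. Jin, Murphey, Lu and Mou \cite{jin} built a learning method on this observation. They ask only that each correction have a positive inner product with the negative gradient of the human's cost. The human can thus choose from an entire half-space and need not think about magnitudes. Each correction becomes a linear inequality on the weights of the cost, and a cutting-plane method shrinks the volume of the set of possible weights geometrically.

This argument needs the cost to be exactly a weighted sum of known features. The motivating applications suggest otherwise: in the experiments of \cite{jin}, users steer around obstacles unknown to the robot, while the features are generic quadratic polynomials. It is therefore natural to ask whether half-space corrections are by themselves enough for fast learning. There are two obstacles.

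First, without features a correction does not give a cut. A direction of improvement need not point toward the optimum, and convexity rules out little beyond the ray in the opposite direction. Second, a correction need not give useful descent. It may be nearly tangent to a level set, and a robot that follows it may gain almost nothing. The usual analyses of inexact gradient methods exclude this by keeping the angle to the negative gradient away from $90^\circ$, which gives up the freedom that \cite{jin} set out to offer.

This paper shows that both obstacles can be overcome for every convex cost. In each fixed dimension, the number of corrections needed is polynomial in the number of digits of accuracy.

\subsection{Related Work}

\subsubsection{Learning from Corrections}
Coactive learning \cite{shivaswamy,jain} and learning from physical corrections \cite{bajcsy} receive an improved trajectory and update a linear model. The cutting-plane approach of \cite{jin} was extended to linearly parameterized safety constraints in \cite{xie1}. Xie et al.\ \cite{xie2} identify linear parameterization as a limitation of these methods. They treat nonlinear rewards using pairwise preferences, with a bound that involves a VC dimension and a disagreement coefficient. The present paper keeps the feedback of \cite{jin} and has no parameterization.

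\subsubsection{Optimization with Weak Oracles}
Convex minimization takes $O_d(\log(1/\epsilon))$ queries when exact gradients are available \cite{ny}. Ellipsoid methods also work when the learner can compare points, or ask for the sign of the derivative in a direction of its own choice \cite{karabag}. Additive oracle errors can be tolerated when they are below the target accuracy \cite{kerger}. Gradient methods with relative error \cite{polyak,vasin} assume an angle bounded away from $90^\circ$, and their complexity is polynomial in the condition number or in $1/\epsilon$. In our setting the oracle chooses the direction, there is no fixed angle bound, and no values or requested comparisons are supplied. We know of no earlier polylogarithmic bound for this oracle in any dimension $d\ge2$. Some structure is necessary: for nonconvex functions in the plane, deterministic methods need polynomially many queries in $1/\epsilon$ to find an $\epsilon$-stationary point, even with exact gradients \cite{vavasis}.

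\subsubsection{Tools Taken from Elsewhere}
A Radon point lies in every convex set that contains all but one of the given points. This underlies iterated Radon points \cite{clarkson} and their use in learning \cite{kamp}. The operations that we call merges are geometric versions of near-unanimity operations \cite{baker}. Extrapolating past steps is the idea of pattern search \cite{hooke}. The proof of our extrapolation lemma uses maximum-determinant bases \cite{awerbuch}, diagonal scaling by cycle means \cite{fiedler}, and Erd\H{o}s's construction of points in general position modulo a prime \cite{roth}. The lower bound nests binary searches in the manner of \cite{etessami}.

\subsection{Contributions}

\begin{itemize}
\item[(I)] For every convex cost on a $d$-dimensional domain, $O_d(\log^{(d+1)^4}(1/\epsilon))$ corrections suffice, with no features and no angle condition (Theorem~\ref{thm:main}). This covers both directional and magnitude corrections.
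\item[(II)] If the cost is an unknown nondecreasing convex function of $r$ known convex features, then $d$ can be replaced by $r$, whatever the horizon (Corollary~\ref{cor:features}).
\end{itemize}

A short lower bound shows that the exponent must grow with the dimension. The results concern the number of corrections; we make no claim about computation time.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:outline} outlines the method, and Section~\ref{sec:analysis} constructs its main subroutine and proves the theorem. Section~\ref{sec:conclusion} concludes. The appendices contain the two remaining proofs and a discussion of limitations.

\section{Problem Formulation}\label{sec:problem}

Stack the robot's inputs over the horizon into a vector $u\in\R^d$, called a \emph{motion}. The admissible motions form a known nonempty compact convex set $\U$ of diameter at most $1$. The human has a cost $J:\U\to\R$. The robot knows only that $J$ is convex and $1$-Lipschitz. Convexity holds, for example, for linear dynamics with convex running and final costs. The numerical bounds are a choice of units.

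In each round the robot executes a motion $u\in\U$. The human either accepts it, which ends the interaction, or gives a correction. We consider two kinds, with thresholds $\epsilon,\delta\in(0,1]$ known to the robot.

A \emph{directional correction} is a unit vector $a$ such that
\begin{equation}\label{eq:dir}
\langle-\nabla J(u),a\rangle\ge\epsilon,\qquad u+\epsilon a\in\U .
\end{equation}
For this kind we also assume that $\nabla J$ exists and is $1$-Lipschitz. A \emph{magnitude correction} is a motion $u^+\in\U$ such that
\begin{equation}\label{eq:mag}
J(u^+)\le J(u)-\delta .
\end{equation}
Subject to these conditions the human's choices are arbitrary, and may depend on the robot's method and on the entire history.

Each kind of correction yields the other. If \eqref{eq:dir} holds, smoothness gives \eqref{eq:mag} with $u^+=u+\epsilon a$ and $\delta=\epsilon^2/2$. If \eqref{eq:mag} holds, then $\delta\le\|u^+-u\|\le1$. For differentiable $J$, convexity then shows that the direction of $u^+-u$ satisfies \eqref{eq:dir} with $\epsilon=\delta$. We therefore work with \eqref{eq:mag} from now on.

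Call the human \emph{attentive} if a motion is accepted only when no correction of it exists. Taking $u^+$ to be a minimizer shows that an attentive human accepts only motions with $J(u)-\min J<\epsilon$ in the directional model, or $J(u)-\min J<\delta$ in the magnitude model.

The \textbf{problem of interest} is to choose the motions so that every possible sequence of corrections is short.

\begin{remark}
The inequality in \eqref{eq:dir} is the half-space assumption of \cite{jin}, with ``$>0$'' replaced by ``$\ge\epsilon$''. Some threshold is needed even for known features. If $J(u)=\frac12\|u-u^*\|^2$ on a box, a human could go on correcting only the first coordinate forever, and the robot would learn nothing about the others. Our bound depends on the threshold only through its logarithm.
\end{remark}

Throughout, $n=d+1$, logarithms are to base $2$, and $C$ denotes constants that depend only on $d$ and may change between occurrences.

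\section{Algorithm Outline and Geometric Interpretation}\label{sec:outline}

\subsection{Consistent Costs and Merges}

Let $\V$ be the set of convex $1$-Lipschitz functions $f$ on $\U$ that satisfy $f(u^+)\le f(u)-\delta$ for every correction $(u,u^+)$ received so far. The robot knows $\V$, and $J\in\V$. The set only shrinks, so a statement that holds for all $f\in\V$ remains true in later rounds.

\begin{definition}
Let $k\ge1$ and $p_0,\dots,p_k\in\U$, with repetitions allowed. A point $y\in\U$ is a \emph{merge of order $k$ with error $\phi$} of these points if
\begin{equation}\label{eq:merge}
f(y)\le\max_{l\ne j}f(p_l)+\phi\qquad\text{for all }f\in\V\text{ and all }j\in\{0,\dots,k\}.
\end{equation}
\end{definition}

Up to the error, a merge is no worse than the second-worst of its inputs, under every consistent cost. A merge of order $1$ is thus as good as the better of two motions, although it does not say which one is better.

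\begin{lemma}\label{lem:basic}
The set $\V$ is closed under convex combinations, addition of constants, and finite-valued pointwise suprema of nonempty families. A merge of order $d+1$ with error $0$ can be found without any correction.
\end{lemma}
\begin{proof}
Each operation preserves convexity, the Lipschitz bound and the inequalities $f(u^+)\le f(u)-\delta$. By Radon's theorem, any $d+2$ points of $\R^d$ can be split into two groups whose convex hulls share a point $y$. For each $j$, one of the groups omits the index $j$, so convexity gives \eqref{eq:merge}.
\end{proof}

\subsection{Extrapolating an Arbitrary Sequence}

The second ingredient does not involve costs. It says that a short list of guesses made from the past of a sequence must, at some early time, nearly hit the convex hull of its future.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $\eta\in(0,1]$ and $L=\log(2/\eta)$. There are positive integers
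\[
N\le CL^{d},\qquad Q\le CL^{n^3+n},
\]
and a rule that assigns to each sequence $y_1,\dots,y_{t-1}\in\U$, $1\le t\le N$, a list $\Cand(y_1,\dots,y_{t-1})$ of at most $Q$ points of $\U$, with the following property. For every $y_1,\dots,y_N\in\U$ there are $t\le N$ and $x\in\Cand(y_1,\dots,y_{t-1})$ such that $x$ is within distance $\eta$ of $\conv\{y_t,\dots,y_N\}$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:extra}. The lemma holds for every sequence, including one generated in response to the lists.

\subsection{Outline of the Algorithm}

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Main Algorithm (Outline).} Take $N,Q,\Cand$ from Lemma~\ref{lem:extra} with $\eta=\delta/3$, and any $y_0\in\U$. For $t=1,\dots,N$:

\smallskip
\textbf{Step 1:} Set $z=y_{t-1}$ and form the list $\Cand(y_1,\dots,y_{t-1})$.

\textbf{Step 2:} For each $x$ in the list, replace $z$ by a merge of $z$ and $x$, of order $1$ and with error $\delta/(3Q)$.

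\textbf{Step 3:} Execute $z$, receive a correction $z^+$, and set $y_t=z^+$.

\smallskip
The merges are constructed in Section~\ref{sec:analysis} and execute motions of their own. The algorithm stops as soon as any executed motion is accepted.}}
\medskip

\begin{lemma}\label{lem:top}
Some motion is accepted before the $N$ stages are complete.
\end{lemma}
\begin{proof}
Suppose not. Steps 2 and 3 give $J(y_t)\le J(x)-2\delta/3$ for $x=y_{t-1}$ and for every $x$ in the list of stage $t$. Hence $J(y_t)$ decreases with $t$, and $J\le J(y_t)$ on $\conv\{y_t,\dots,y_N\}$. The pair $t,x$ of Lemma~\ref{lem:extra} then satisfies $J(x)\le J(y_t)+\delta/3$, a contradiction.
\end{proof}

\subsection{Geometric Interpretation}

Suppose that the human keeps pointing toward one motion $\bar u$. For small $\delta$, these answers are consistent with an optimum almost anywhere, because the cost could have a narrow valley leading from $\bar u$ to that optimum between the executed motions. Progress therefore cannot be read off from the volume of the set of possible optima. However, once $\bar u$ itself is executed, the human must reveal a point farther along the valley. Lemma~\ref{lem:extra} limits how long such points can stay unpredictable. Merges allow the robot to try all of its guesses without losing ground and without knowing which guess was right.

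It remains to produce merges. Up to the error, a merge of order $k$ is a common point of all consistent sublevel sets that contain a facet of the simplex $p_0,\dots,p_k$. If there is no such point, these sets surround a hole. In $\R^d$ this cannot happen for $k=d+1$. For smaller $k$, the robot runs a descent like the one above for the sets of all the facets simultaneously, using merges of order $k+1$ to try its guesses. Each descent enlarges one of the sets, and repeated descents close the hole.

\section{Construction of Merges and Convergence Analysis}\label{sec:analysis}

Fix $k\in\{1,\dots,d\}$ and assume that merges of order $k+1$ are available. Indices $i,j,l$ range over $\{0,\dots,k\}$. Put
\[
m=k+1,\qquad c=\frac1{8m^3},\qquad \beta=\frac1m-c\ \ge\ \frac1{2m}.
\]
For the next two lemmas, fix points $q_0,\dots,q_k\in\U$ and scales $s_0,\dots,s_k\in[s,1]$, where $s>0$. Define
\begin{equation}\label{eq:classes}
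\A_j=\{g:\ s_jg\in\V,\ \ g(q_l)\le\one_{j=l}\text{ for all }l\}.
\end{equation}
These classes are nonempty and shrink together with $\V$. Their members are $(1/s)$-Lipschitz and are at most $1/m$ at the centroid of the $q_l$. Our first goal is a point at which this bound drops to $\beta$ for one class and barely rises for the others.

\subsection{Trying One Guess}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $x,y\in\U$ and $\xi\in(0,1]$. With at most $2\lceil\log(1/(s\xi))\rceil$ merges of order $k+1$ and error $s\xi/m$, the robot can find $y'\in\U$ and an index $i$ such that
\begin{align}
g(y')&\le\max\{g(y),\beta\}+\xi&&\text{for all }g\in\A_0\cup\dots\cup\A_k,\label{eq:ex1}\\
g(y')&\le\max\{g(x),\beta\}+(2m+5)\xi&&\text{for all }g\in\A_i.\label{eq:ex2}
\end{align}
\end{lemma}
\begin{proof}
With respect to the current classes, define
\[
X_j(z)=\sup_{g\in\A_j}\big(g(z)-\max\{g(x),\beta\}\big),\qquad
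Y_j(z)=\sup_{g\in\A_j}\big(g(z)-\max\{g(y),\beta\}\big).
\]
These convex functions decrease as corrections arrive, so upper bounds on them persist. By Lemma~\ref{lem:basic}, $s_jX_j$ and $s_jY_j$ belong to $\V$ at all times. Likewise, $\sum_jX_j$ is a member of $\V$ multiplied by $\sum_j1/s_j\le m/s$. Hence each requested merge satisfies \eqref{eq:merge} with error $\xi$ for each of $X_j$, $Y_j$ and $\sum_jX_j$. Also,
\begin{equation}\label{eq:vertices}
X_j(x)\le0,\qquad Y_j(y)\le0,\qquad X_j(q_l),\,Y_j(q_l)\le\one_{j=l}-\beta,\qquad \sum_jX_j(q_l)\le mc .
\end{equation}

We maintain a point $v$ and a number $b>0$ with $Y_j(v)\le\xi$ and $X_j(v)\le b$ for all $j$. Initially $v=y$ and $b=1/s$. One pass consists of two merges.

First, let $\alpha=b/(b+\beta)\le2mb$ and $r_l=(1-\alpha)v+\alpha q_l$. By convexity and \eqref{eq:vertices}, $X_j(r_l)\le0$ for $l\ne j$, and $Y_j(r_l)\le\xi+\alpha$ for all $l$. Let $w$ be a merge of $x,r_0,\dots,r_k$. In \eqref{eq:merge}, omit $r_j$ for the function $X_j$, and omit $x$ for $Y_j$. This gives, for all $j$,
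\[
X_j(w)\le\xi,\qquad Y_j(w)\le b':=2\xi+2mb .
\]

Second, let $\alpha'=b'/(b'+\beta)\le2mb'$ and $r'_l=(1-\alpha')w+\alpha'q_l$. Then $Y_j(r'_l)\le0$ for $l\ne j$, and $\sum_jX_j(r'_l)\le m\xi+mc\alpha'$ for all $l$. Let $v'$ be a merge of $y,r'_0,\dots,r'_k$. Omitting $r'_j$ gives $Y_j(v')\le\xi$ for every $j$. Omitting $y$ gives
\[
\sum_jX_j(v')\le(m+1)\xi+2m^2c\,(2\xi+2mb)\le(m+2)\xi+\frac b2 .
\]

If $X_i(v')\le0$ for some $i$, return $y'=v'$ and this $i$. Otherwise all terms of the sum are positive, so each is at most $(m+2)\xi+b/2$. Continue with $v'$ in place of $v$ and this number in place of $b$. After $\lceil\log(1/(s\xi))\rceil$ passes we have $b\le\xi+2(m+2)\xi$, and we return $y'=v$ with any $i$.
\end{proof}

\begin{remark}
The contraction comes from the last inequality in \eqref{eq:vertices}. Moving toward $q_l$ can change an individual $X_j$ substantially, but it can barely raise their sum. The merge applies to this sum because $\V$ is convex.
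\end{remark}

\subsection{Simultaneous Descent}

\begin{lemma}\label{lem:push}
Let $L=\log(2/(s\delta))$. The robot can find $y\in\U$ and an index $i$ such that
\begin{equation}\label{eq:push}
g(y)\le\frac1m+\frac c{2m}\quad\text{for all }g\in\A_0\cup\dots\cup\A_k,
\qquad g(y)\le\beta\quad\text{for all }g\in\A_i .
\end{equation}
It uses at most $CL^{n^3+2n}$ merges of order $k+1$, each with an allowed error of at least $2^{-CL}$, and at most $CL^d$ further corrections.
\end{lemma}
\begin{proof}
Take $N,Q,\Cand$ from Lemma~\ref{lem:extra} with $\eta=s\delta/3$, and put
\[
\xi=\frac{c\,\delta}{2mN(Q+2m+5)} .
\]
Run the main algorithm with these $N,Q,\Cand$, starting from the centroid $y_0$ of the $q_l$, with one change. In Step 2, replace $z$ by the output of Lemma~\ref{lem:exchange} for the guess $x$ and the point $y=z$. This takes $N$ corrections in Step 3 and at most $NQ\cdot CL$ merges, as claimed.

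Consider the classes at the end of the run. Let $g_j$ be the pointwise supremum of $\A_j$. It is finite, and it belongs to $\A_j$ by Lemma~\ref{lem:basic}. Put $h_j=\max\{g_j,\beta\}$. By \eqref{eq:ex1}, each exchange raises $h_j$ by at most $\xi$. Step 3 does not raise it. Therefore, for all $j$ and $t$,
\[
h_j(y_t)\le\frac1m+NQ\xi\le\frac1m+\frac c{2m}.
\]
It remains to show that $g_i(y_t)\le\beta$ for some $i$ and $t$. The robot then returns that $y_t$ and $i$.

Suppose instead that $g_j(y_t)>\beta$ for all $j$ and $t$. If $z_t$ is the motion executed in Step 3 of stage $t$, then
\[
h_j(y_t)=g_j(y_t)\le g_j(z_t)-\delta/s_j\le h_j(z_t)-\delta .
\]
Since $(Q+2m+5)\xi\le\delta/3$, two facts follow. First, by \eqref{eq:ex1}, each sequence $h_j(y_t)$ decreases with $t$. Second, by \eqref{eq:ex2} and then \eqref{eq:ex1}, for each guess $x$ of stage $t$ there is an index $i$ with
\[
h_i(y_t)\le h_i(x)-2\delta/3 .
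\]
But each $h_i$ is convex and $(1/s)$-Lipschitz. So the pair $t,x$ of Lemma~\ref{lem:extra} satisfies $h_i(x)\le h_i(y_t)+\delta/3$ for every $i$. This is a contradiction.
\end{proof}

\subsection{Lowering the Order}

\begin{lemma}\label{lem:order}
Let $p_0,\dots,p_k\in\U$, $\phi\in(0,1]$ and $L=\log(2/(\phi\delta))$. The robot can find a merge of these points with error $\phi$. It uses at most $CL^{n^3+3n}$ merges of order $k+1$, each with an allowed error of at least $2^{-CL}$, and at most $CL^{2n}$ further corrections.
\end{lemma}
\begin{proof}
Define
\[
\theta_j(z)=\sup_{f\in\V}\Big(f(z)-\max_{l\ne j}f(p_l)\Big),\qquad
\Theta=\{\tau\in\R^m:\text{ some }z\in\U\text{ has }\theta_j(z)\le\tau_j\text{ for all }j\}.
\]
Each $\theta_j$ belongs to $\V$. The set $\Theta$ is closed and convex, is closed under increasing coordinates, and grows as corrections arrive. We are done once $(\phi,\dots,\phi)\in\Theta$, since a corresponding $z$ is the required merge. Until then, the robot repeats the following phase.

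\emph{Choosing a boundary point.} If $\tau\ge0$ and $\tau_l\ge1$ for some $l$, then $z=p_l$ shows that $\tau\in\Theta$. So the closure of $\R^m_{\ge0}\setminus\Theta$ is a compact subset of $[0,1]^m$. Let $\tau^*$ maximize $\prod_j\tau_j$ over this closure. The maximum $\pi$ is at least $\phi^m$, so $\tau^*\in[\phi^m,1]^m$.

Every positive vector with product greater than $\pi$ lies in $\Theta$. Since $\Theta$ is closed,
\[
\Gamma:=\Big\{\tau>0:\ \prod_j\tau_j\ge\pi\Big\}\subseteq\Theta .
\]
Thus $\tau^*$ is a boundary point of $\Theta$. A hyperplane supporting $\Theta$ there also supports the smooth convex set $\Gamma$, so it is the tangent plane of $\Gamma$. Hence
\begin{equation}\label{eq:support}
\sum_j\frac{\tau_j}{\tau^*_j}\ge m\qquad\text{for all }\tau\in\Theta\text{ at the start of the phase}.
\end{equation}

\emph{Crossing the supporting plane.} Put
\[
\rho=\frac c{4m},\qquad \ell_j=\tau^*_j\Big(1-\frac\rho m+\rho^2\Big),\qquad s_j=\rho\,\tau^*_j\in[\rho\phi^m,1].
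\]
For a fixed $l$, write $\ell_j+s_j\one_{j=l}=\tau_j^*(1+e_j)$. Then $|e_j|\le\rho$ and $\sum_je_j=m\rho^2\ge\sum_je_j^2$. Since $\ln(1+e)\ge e-e^2$ for $|e|\le1/2$, the vector $(\ell_j+s_j\one_{j=l})_j$ lies in $\Gamma$. So there is $q_l\in\U$ with $\theta_j(q_l)\le\ell_j+s_j\one_{j=l}$ for all $j$.

With these points and scales in \eqref{eq:classes}, the current function $(\theta_j-\ell_j)/s_j$ belongs to $\A_j$, now and at all later times. Apply Lemma~\ref{lem:push} with $s=\rho\phi^m$. Set $\nu_i=\beta$ for the returned index, and $\nu_j=1/m+c/(2m)$ for $j\ne i$. Then $\sum_j\nu_j\le1-c/2$. By \eqref{eq:push}, the positive vector $\hat\tau=(\ell_j+s_j\nu_j)_j$ now belongs to $\Theta$, and
\begin{equation}\label{eq:cross}
\sum_j\frac{\hat\tau_j}{\tau^*_j}\le m-\rho+m\rho^2+\rho\Big(1-\frac c2\Big)=m(1-\rho^2).
\end{equation}

\emph{Counting the phases.} Let $\tau^{**}$ be the point chosen in any later phase. Apply \eqref{eq:support} for that phase to $\hat\tau$, and compare with \eqref{eq:cross}. This shows that $\tau^{**}_j\le(1-\rho^2)\tau^*_j$ for some $j$. Divide $[\phi^m,1]$ into at most $CL$ intervals, each with a ratio of endpoints below $1/(1-\rho^2)$. No two phases choose points in the same product of these intervals. There are therefore at most $CL^m\le CL^n$ phases, and the bounds follow from Lemma~\ref{lem:push}.
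\end{proof}

\subsection{The Number of Corrections}

\begin{theorem}\label{thm:main}
For each $d\ge1$ there is a constant $C_d$ with the following property. Given $\U$ and $\delta$ as in Section~\ref{sec:problem}, there is a deterministic method that, for every convex $1$-Lipschitz cost $J$ and every human obeying \eqref{eq:mag}, receives at most
\[
C_d\,\log^{(d+1)^4}(2/\delta)
\]
corrections before a motion is accepted. If $\nabla J$ is $1$-Lipschitz, the same holds for directional corrections \eqref{eq:dir}, with $\epsilon$ in place of $\delta$. If the human is attentive, the cost of the accepted motion is within $\delta$, respectively $\epsilon$, of the minimum.
\end{theorem}
\begin{proof}
Run the main algorithm. Obtain merges of orders $1,\dots,d$ recursively from Lemma~\ref{lem:order}, and merges of order $d+1$ from Lemma~\ref{lem:basic}. By Lemma~\ref{lem:top}, the run ends with an accepted motion.

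Let $\Lambda=\log(2/\delta)$. Each level of the recursion multiplies the parameter $L$ by at most a constant. There are $d$ levels, so $L\le C\Lambda$ throughout. Let $M_k$ be the largest number of corrections used by a merge of order $k$ in this run. Then
\[
M_{d+1}=0,\qquad M_k\le C\Lambda^{2n}+C\Lambda^{n^3+3n}M_{k+1}.
\]
Hence $M_1\le C\Lambda^{2n+(n-2)(n^3+3n)}$. The main algorithm uses at most $N+NQM_1$ corrections, and $NQ\le C\Lambda^{n^3+2n}$. The total exponent is at most
\[
n^3+4n+(n-2)(n^3+3n)=n^4-n(n-1)(n-2)\le n^4 .
\]
For directional corrections take $\delta=\epsilon^2/2$. The last statement was shown in Section~\ref{sec:problem}.
\end{proof}

When the robot knows which quantities matter to the human, but not how they are traded off, the horizon drops out of the bound.

\begin{corollary}\label{cor:features}
Let $J=F\circ\Phi$. Suppose that $\Phi:\U\to\mathcal B$ is known and has $r$ continuous convex components, where $\mathcal B\subset\R^r$ is a closed box of diameter at most $1$. Suppose that $F$ is unknown, convex, $1$-Lipschitz and nondecreasing in each coordinate on $\mathcal B$. Then $C_r\log^{(r+1)^4}(2/\delta)$ corrections of the form \eqref{eq:mag} suffice, whatever the dimension of $\U$.
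\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to $F$ on the compact convex set $\{y\in\mathcal B:y\ge\Phi(u)\text{ for some }u\in\U\}$. To query $y$, execute a motion $u$ with $\Phi(u)\le y$. A correction $u^+$ gives the point $y^+=\Phi(u^+)$, and $F(y^+)\le F(\Phi(u))-\delta\le F(y)-\delta$.
\end{proof}

For comparison, no exponent independent of $d$ is possible in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
Let $\U$ be a $d$-dimensional cube of diameter $1$. For every deterministic method and all sufficiently small $\epsilon$, some cost and some attentive human force $\Omega_d(\log^d(1/\epsilon))$ directional corrections. The same holds for magnitude corrections with $\delta=\epsilon$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:conclusion}

Corrections drawn from the half-space of improving directions, subject only to a small threshold, are enough to minimize an arbitrary convex cost. In fixed dimension their number is polynomial in the number of digits of accuracy. The robot needs no features, and the human need not approximate the gradient. The best exponent of the logarithm for deterministic methods lies between $d$ and $(d+1)^4$, and we leave its exact value open.

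\appendices

\section{Proof of Lemma~\ref{lem:extra}}\label{app:extra}

The plan is to find $n$ future points, each enclosed in a box that has a short description in terms of past points. The boxes will be small as measured by determinants. The following fact about matrices converts this into a point of the convex hull.

A \emph{cycle} of a matrix $E$ is a sequence of entries $E_{j_1j_2},\dots,E_{j_aj_1}$ with $j_1,\dots,j_a$ distinct and $a\ge1$. Its \emph{mean} is the geometric mean of their absolute values. Suppose all cycle means are at most $\mu>0$. Let $\lambda_l$ be the largest product of the numbers $|E_{jj'}|/\mu$ along a walk ending at $l$, where the empty walk has product $1$. The maximum is attained by a path, and
\begin{equation}\label{eq:scale}
\lambda_j|E_{jl}|\le\mu\lambda_l\qquad\text{for all }j,l .
\end{equation}

\begin{lemma}\label{lem:minors}
There is $\kappa\in(0,1]$, depending only on $n$, such that if all principal minors of a real $n\times n$ matrix have absolute value at most $\kappa$, then all its cycle means are at most $1/(4n)$.
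\end{lemma}
\begin{proof}
Otherwise there is a sequence of matrices $E$ whose principal minors tend to $0$ and whose largest cycle mean $\mu$ exceeds $1/(4n)$. Replace each $E$ by $\mu^{-1}\diag(\lambda)E\diag(\lambda)^{-1}$. By \eqref{eq:scale} the entries are now bounded by $1$. Some cycle has mean $1$, and the principal minors still tend to $0$. A subsequential limit has a cycle of nonzero entries, and all its principal minors vanish.

Take a shortest cycle of nonzero entries in the limit. Any other nonzero entry in its principal submatrix would give a shorter one. So the determinant of that submatrix has exactly one nonzero term, a contradiction.
\end{proof}

\subsubsection*{Step 1: General position}
Translate $\U$ into $[0,1]^d$. For a constant $C_0$, put
\[
K=\lceil C_0/\eta^2\rceil,\quad R=2K,\quad H=n!\,(2nR)^n,\quad B=\lceil\log(n!\,H^nR^n)\rceil+1,\quad N=1+B+\dots+B^d .
\]
Then $N\le CL^d$. Choose a prime $P\in(N,2N]$. Since $P$ is polylogarithmic in $K$ and $\eta K\ge\sqrt{C_0K}$, we can fix $C_0$, depending only on $d$, so that $P\sqrt d\le\eta K$.

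By a fixed rule, round $Ky_t$ to $v_t\in\mathbb Z^d$ with $\|v_t-Ky_t\|_\infty\le P$ and $v_t\equiv(t,t^2,\dots,t^d)\pmod P$. Then $\|v_t/K-y_t\|\le\eta$. Let $w_t=(1,v_t)\in[-R,R]^n$. The determinant of any $n$ of the $w_t$ is congruent to a nonzero Vandermonde determinant modulo $P$. So it has absolute value at least $1$.

\subsubsection*{Step 2: Enclosing future points}
Identify $1,\dots,N$ with the nodes of the complete $B$-ary tree with $n$ levels, numbered in post-order. Thus a node comes after its descendants, and the subtrees of its children come one after another. We choose a path $i_1,\dots,i_n$ from the root to a leaf, and parallelepipeds $U_1,\dots,U_n$ centered at the origin, with
\[
w_{i_j}\in U_j\subseteq[-2nR,2nR]^n .
\]

Suppose $i_1,\dots,i_j$ and $U_1,\dots,U_{j-1}$ have been chosen. Let $S$ range over the downward paths from a child of $i_j$ to a leaf. If $j=n$, take only the empty path. Write $w_S$ for the $n-j$ vectors on $S$, and put
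\[
D_S=\max_{z_1\in U_1,\dots,z_{j-1}\in U_{j-1}}|\det(z_1,\dots,z_{j-1},w_{i_j},w_S)| .
\]
By Step 1 and the inclusions already established, $1\le D_S\le H$. Let $\hat D_S$ be the power of two in $[D_S,2D_S)$. Consider the coordinate forms $x\mapsto x_a/R$ on $\R^n$, together with the linear forms
\begin{equation}\label{eq:forms}
x\mapsto\det(z_1,\dots,z_{j-1},x,w_S)/\hat D_S,\qquad z_a\text{ a vertex of }U_a .
\end{equation}
All these forms have absolute value at most $1$ at $w_{i_j}$, and their coefficients are bounded by $H$.

Let $j<n$. For $0\le b\le B$, let $\Xi_b$ consist of the coordinate forms and of the forms \eqref{eq:forms} whose path starts at one of the first $b$ children of $i_j$. Let $V_b$ be the largest absolute determinant of $n$ forms in $\Xi_b$. We have $V_0=R^{-n}$ and $V_B\le n!H^n$. By the choice of $B$, some $b\ge1$ has $V_b\le2V_{b-1}$. Let $i_{j+1}$ be the $b$th child, and choose $\zeta_1,\dots,\zeta_n\in\Xi_{b-1}$ attaining $V_{b-1}$. If $j=n$, simply choose $\zeta_1,\dots,\zeta_n$ of largest absolute determinant among all the forms. In both cases set
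\[
U_j=\{x:\ |\zeta_a(x)|\le1\text{ for }a=1,\dots,n\}.
\]

Then $w_{i_j}\in U_j$. By Cramer's rule, every form in $\Xi_b$ (every form, if $j=n$) is a combination of the $\zeta_a$ with coefficients of absolute value at most $2$. It is therefore bounded by $2n$ on $U_j$. For the coordinate forms, this gives $U_j\subseteq[-2nR,2nR]^n$, completing the construction.

Now define
\[
\Delta_j=\max_{z_1\in U_1,\dots,z_j\in U_j}|\det(z_1,\dots,z_j,w_{i_{j+1}},\dots,w_{i_n})| .
\]
At step $j$, the forms of the path $S=(i_{j+1},\dots,i_n)$ are among those bounded by $2n$ on $U_j$, and $D_S=\Delta_{j-1}$. By multilinearity the maximum is attained at vertices, so $\Delta_j\le4n\Delta_{j-1}$. Consequently
\begin{equation}\label{eq:mixed}
\Delta_n\le(4n)^n\,|\det(w_{i_1},\dots,w_{i_n})| .
\end{equation}
Put $t=i_n$. All of $i_1,\dots,i_n$ are at least $t$. The forms that define $U_1,\dots,U_n$ use only paths in subtrees of earlier siblings, and all nodes of those subtrees are less than $t$.

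\subsubsection*{Step 3: A point in the hull}
Let $\eta_0=\kappa/(4n)^n$. Round the $n$ coordinates $\zeta_a(w_{i_j})\in[-1,1]$ to multiples of $\eta_0$. This defines a vector $\hat w_j$ with $\hat w_j-w_{i_j}\in\eta_0U_j$. Write
\[
\hat w_j-w_{i_j}=\sum_{l=1}^nE_{jl}\,w_{i_l}.
\]
By Cramer's rule, $|E_{jl}|\le H$. For a nonempty index set $I$, replacing $w_{i_j}$ by $\hat w_j-w_{i_j}$ for all $j\in I$ multiplies $\det(w_{i_1},\dots,w_{i_n})$ by the principal minor of $E$ on $I$. By \eqref{eq:mixed}, this minor has absolute value at most $\eta_0^{|I|}(4n)^n\le\kappa$.

Lemma~\ref{lem:minors} and \eqref{eq:scale} now give numbers $\lambda_j\in[1,(4nH)^n]$ with $\lambda_j|E_{jl}|\le\lambda_l/(4n)$. Let $\hat\lambda_j$ be the power of two in $[\lambda_j,2\lambda_j)$. In the expansion
\[
\sum_j\hat\lambda_j\hat w_j=\sum_l\Big(\hat\lambda_l+\sum_j\hat\lambda_jE_{jl}\Big)w_{i_l},
\]
the coefficient of $w_{i_l}$ is at least $\lambda_l/2>0$. Divide the last $d$ coordinates of this vector by $K$ times its first coordinate. The result is a convex combination of the points $v_{i_l}/K$, so it is within $\eta$ of $\conv\{y_t,\dots,y_N\}$. The same holds for its projection $x$ onto $\U$.

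\subsubsection*{Step 4: Counting descriptions}
Given $y_1,\dots,y_{t-1}$, the point $x$ is determined by the following data.
\begin{itemize}
\item The $n^2$ forms defining $U_1,\dots,U_n$, listed in this order. Each is a coordinate form, or is specified by the leaf of its path, a choice of vertices of the earlier parallelepipeds, and the exponent of $\hat D_S$. This leaves at most $CNL$ possibilities per form.
\item The rounded coordinates of the $\hat w_j$, with at most $C$ possibilities.
\item The exponents of the $\hat\lambda_j$, with at most $CL^n$ possibilities.
\end{itemize}
Define $\Cand(y_1,\dots,y_{t-1})$ by running through all such data that refer only to nodes less than $t$, and discarding those for which the formulas are undefined. This list depends only on the past and has at most $C(NL)^{n^2}L^n\le CL^{n^3+n}$ points. For the value of $t$ found in Step 2, it contains $x$. \qed

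\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Fix an integer $M\ge2$. For $j=0,\dots,d$ we construct an adversary on $[0,1]^j$ that answers any $M^j-1$ queries. At the end there will be a smooth convex function $J_j$ that every answer lowers by at least $\delta_j$, where $2^{-CM}\le\delta_j\le1$. The first and second derivatives of $J_j$ will be bounded by $C$. For $j=0$ take $J_0=0$ and $\delta_0=1$.

Let $j\ge1$, and write points as $(y,x)\in[0,1]^{j-1}\times[0,1]$. Take $j$ cubical grids in $\R^{j-1}$ with mesh $h$, shifted by $(ih/j)(1,\dots,1)$ for $i=0,\dots,j-1$. Choose $h=\delta_{j-1}/C$ so that $J_{j-1}$ varies by at most $\delta_{j-1}/4$ on a cell. Each coordinate of $y$ is at distance less than $h/(2j)$ from a wall in at most one grid. So some cell contains $y$ at distance at least $h/(2j)$ from all its walls. Call one such cell the \emph{home} of $y$. For $j=1$ there is just one cell.

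For each cell $G$, take a smooth function $\psi_G$ with values in $[0,1]$, supported in $G$ and equal to $1$ at distance at least $h/(2j)$ from its walls. For parameters $\sigma_G\in[0,1]$, put
\[
\chi(y)=\frac1j\sum_G\sigma_G\psi_G(y),\qquad
J_j(y,x)=J_{j-1}(y)+\lambda\big((x-\chi(y))^2+A\|y\|^2\big).
\]
We can arrange that $\|\nabla\chi\|^2$ and $\|\nabla^2\chi\|$ are at most $A=C/h^2$. Since $|x-\chi(y)|\le1$, the added term is convex. Take $\lambda=\delta_{j-1}/(4(1+jA))$. The added term then lies in $[0,\delta_{j-1}/4]$, and its first two derivatives are bounded by $C$.

The adversary keeps an interval of possible values for each $\sigma_G$, initially $[0,1]$. A query $(y,x)$ \emph{visits} the $j$ cells containing $y$. There are two cases.

If the home of $y$ has had fewer than $jM$ earlier visits, the possible values of $\chi(y)$ form an interval of length $w\ge3^{-jM}/j$. If $x$ is at most its midpoint, the adversary keeps the top third of the interval of each visited cell and answers $(y,x+w/6)$. Otherwise it keeps the bottom thirds and answers $(y,x-w/6)$. For every remaining choice of parameters, the cost drops by at least $\lambda w^2/36$.

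If the home $G$ has had at least $jM$ visits, the adversary passes a fixed point $y_G\in G\cap[0,1]^{j-1}$ to the adversary of dimension $j-1$. It does this only once per cell and stores the answer $y_G^+$. It then answers $(y_G^+,x)$, and the cost drops by at least $\delta_{j-1}/2$.

Among $M^j-1$ queries, fewer than $M^{j-1}$ cells receive $jM$ visits, so the lower adversary can answer all the points passed to it. Moreover, we can take $\log(1/\delta_j)\le C(\log(1/\delta_{j-1})+M)$. This completes the induction.

Finally, rescale the cube and the cost by constants to meet the normalization of Section~\ref{sec:problem}, and take $M=\lfloor\log(1/\epsilon)/C\rfloor$. The answers satisfy \eqref{eq:mag} with $\delta=\epsilon$, and their directions satisfy \eqref{eq:dir}. After these $M^d-1$ rounds, fix the parameters and let the human continue attentively. \qed

\section{Discussion}

\subsection{What Is Counted}
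Theorem~\ref{thm:main} counts the human's corrections. Its constants and exponent are far too large for direct use on a robot, and the method takes suprema over $\V$ whose computation we have not analyzed. Proposition~\ref{prop:lower} shows that some growth with $d$ is inherent, so correct linear features remain valuable when they are available.

\subsection{What Is Learned}
The method finds a nearly optimal motion for the given task. It does not recover $J$ itself. For example, the improving directions of $J$ are unchanged by any smooth reparameterization of its values with positive derivative. The analysis also assumes that every correction is valid, and it does not treat mistaken corrections.

\end{document}
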